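# Noisy message passing: A sharp threshold at $\sqrt{n/e}$ for planted clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande and Montanari showed that belief propagation finds a planted clique of size $(1+\varepsilon)\sqrt{n/e}$, and asked whether this constant has a computational meaning beyond their algorithm. We prove that it is the exact threshold for a broad class of algorithms, which includes graph neural networks with arbitrary bounded pairwise messages and noisy sum aggregation. The algorithms may share all intermediate states and compute without limit between layers. Below the threshold, they cannot name even one clique vertex when depth times width, divided by the noise variance, is at most $\sqrt n/\log^6 n$. Above it, the optimal depth is $\log^* n\pm O(1)$. We also determine the best accuracy at every fixed depth. For the Gaussian version of the problem, we prove that the same barrier holds for $n^{1/2-\delta}$ exact, unrestricted matrix–vector products.

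## 1 Introduction

The planted clique problem is a standard test case for the limits of efficient inference [Jer92, AKS98]. We study it at the scale where efficient algorithms begin to succeed.

**Definition 1.1 (Planted Clique).** Let $k/\sqrt n\to\beta\in(0,\infty)$, and let $S\subset[n]$ be a uniformly random set of size $k$. The symmetric matrix $A$ has zero diagonal and $A_{ij}=1$ for distinct $i,j\in S$. Its other entries above the diagonal are independent uniform signs. We read $A_{ij}=1$ as an edge.

We consider two tasks for an algorithm with output $\hat S\subset[n]$:

1. **Exact recovery:** Achieve $\hat S=S$ with probability tending to 1.
2. **Screening:** Subject to $|\hat S|\le m$, maximize the *recall* $\mathbb E|\hat S\cap S|/k$. Random guessing has recall $m/n$.

Deshpande and Montanari [DM15] achieved exact recovery in nearly linear time for $\beta>1/\sqrt e$. They asked whether this threshold is fundamental or is particular to their algorithm. As evidence, they proved a matching lower bound for local algorithms when observations lie on the edges of a sparse, locally tree-like graph. They pointed out that this does not cover Planted Clique itself.

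Locality is no constraint in a dense graph. Polynomial time is not the right constraint either, since it allows every $\beta>0$ [AKS98]. The problem is thus to prove the barrier on the dense graph, for a class of algorithms that extends well beyond belief propagation.

### 1.1 Summary of contributions

We prove the barrier for all algorithms that read the graph through noisy weighted sums over neighborhoods, subject to a bound on the total squared weight placed on each entry of $A$ (Theorem 1.4). We give matching algorithms, and show that our range of weight bounds is maximal up to logarithmic factors (Theorem 1.5). In the Gaussian model, we remove both the noise and the weight bound for matrix–vector algorithms (Theorem 1.6).

These results are unconditional and concern access to the input. We do not prove a lower bound on running time, so we do not address the stronger suggestion in [DM15] that the barrier applies to every nearly linear time algorithm.

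### 1.2 Aggregation networks

**Definition 1.2 (Aggregation network).** A *network* of depth $D$ has a random seed and finitely many channels, divided into $D$ layers. In channel $c$, vertex $i$ publishes
$$y_{ic}=\langle A_i,w_{ic}\rangle+\xi_{ic}.$$
Here $A_i$ is row $i$ of $A$, and the $\xi_{ic}$ are independent standard Gaussians. The weights $w_{ic}\in\mathbb R^n$ are arbitrary measurable functions of the seed and all outputs of earlier layers. The network has *load* at most $h$ if, always,
$$\sum_c w_{ic}(j)^2\le h\qquad\text{for all }i,j.$$
The seed and outputs form the *transcript*, and $\hat S$ is any function of the transcript.

**Example 1.3 (Graph neural networks).** Consider a message passing network [GSR+17] of depth $D$ and width $N$ whose layers compute
$$\frac1{\sqrt n}\sum_{j\sim i}M_{ij}+\sigma\xi_i,\qquad M_{ij}\in[-1,1]^N,\quad \xi_i\sim\mathcal N(0,I_N).$$
The message $M_{ij}$ may depend on vertex identifiers and on the states of all vertices. State updates are arbitrary. Since $2\sum_{j\sim i}M_{ij}=\sum_jA_{ij}M_{ij}+\sum_{j\ne i}M_{ij}$, this is a network of load at most $DN/(4\sigma^2n)$. Our lower bound therefore applies whenever $DN\le\sigma^2\sqrt n/\log^6n$, which permits polynomially small $\sigma$.

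### 1.3 Characterization of the threshold

**Prior work: belief propagation.** The signal-to-noise ratio of optimized belief propagation follows the recursion
$$\tau_0=0,\qquad\tau_{d+1}=\beta^2e^{\tau_d}$$
[DM15, HWX18]. If $\beta>1/\sqrt e$, this sequence diverges. If $\beta<1/\sqrt e$, it increases to the root $\tau_*<1$ of $\tau=\beta^2e^\tau$.

**Our contribution: all networks.** Let $\Phi$ be the standard Gaussian distribution function, and set
$$G_\mu(u)=\Phi(\Phi^{-1}(u)+\mu).$$
This is the power of the best level-$u$ test of $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.

**Theorem 1.4.** *Consider networks of load $h\le n^{-1/2}(\log n)^{-6}$ and depth $D\le n^{O(1)}$ that output at most $m$ vertices, where $1\le m\le n$. Then*
$$\mathbb E|\hat S\cap S|/k\le(1+o(1))\,G_{\sqrt\tau}(m/n)$$
*in each of the following cases:*

1. *$\beta<1/\sqrt e$, and $\tau>\tau_*$ is fixed.*
2. *$\beta$ is arbitrary, $D$ is fixed, and $\tau>\tau_D$ is fixed.*
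3. *$\beta$ is arbitrary, $D\le\log^*n-C(\beta)$, and $\tau=\log\log n$.*

*In all three cases, $\mathbb E|\hat S\cap S|\le m\,n^{-1/2+o(1)}$.*

In particular, a single output vertex belongs to the clique with probability at most $n^{-1/2+o(1)}$. The next result shows that Theorem 1.4 is sharp.

**Theorem 1.5.** *The following hold.*

1. *For fixed $D$, $\alpha\in(0,1)$ and $\varepsilon>0$, a network of depth $D$ and load $O(1/n)$ outputs at most $\alpha n$ vertices with recall at least $G_{\sqrt{\tau_D}}(\alpha)-\varepsilon-o(1)$.*
2. *If $\beta>1/\sqrt e$, a network of depth $\log^*n+O(1)$ and load at most $(\log n)^3/n$ achieves exact recovery.*
3. *For every $\beta>0$, a network of depth 1 and load $O(n^{-1/2}\log n)$ achieves exact recovery.*

Thus the threshold is exactly $1/\sqrt e$ throughout the range
$$\frac{\log^3n}{n}\le h\le\frac1{\sqrt n\,\log^6n}.$$
Slightly above this range the barrier disappears. At load $o(1/n)$, no constant $\beta$ suffices (Remark 3.3).

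### 1.4 Exact queries in the Gaussian model

Let $Y=\mathbf 1_S\mathbf 1_S^\top+Z$, where $Z$ is a GOE matrix with off-diagonal variance 1. In this model, each vertex belongs to $S$ independently with probability $\beta/\sqrt n$.

**Theorem 1.6.** *Fix $\beta<1/\sqrt e$ and $\delta\in(0,1/2)$. Suppose an algorithm observes $Yv$ exactly for at most $n^{1/2-\delta}$ adaptively chosen vectors $v\in\mathbb R^n$. Then the law of its transcript is contiguous to the law when $Y=Z$. Moreover, any output set of size at most $n^{1/2-\delta}$ is disjoint from $S$ with probability tending to 1.*

### 1.5 Proof techniques

State evolution is not available for arbitrary networks of growing size. We instead track a number $\Gamma_d(S)$ that measures how well the weights in the first $d$ layers align with $\mathbf 1_S$.

First, while $\Gamma_d\le\tau$, adding $r$ vertices to the clique is essentially no easier to detect than a Gaussian shift of size $\sqrt{r\tau}$. This holds even for an observer who knows the rest of the clique. The proof makes only the $r$ affected rows Gaussian, which is why it tolerates loads near $n^{-1/2}$.

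Second, we expand the $r$th power of the next layer's alignment as a sum over $r$-tuples of clique vertices. Removing each tuple from the clique and applying the first step gives $\Gamma_{d+1}\le(1+\varepsilon)\beta^2e^\tau$. With $r\approx\log^2n$, the failure probability is small enough for a union bound over all vertices and layers.

### 1.6 Related work

**First order methods.** The optimality of approximate message passing among general first order methods is proved in [CMW20, MW22]. Those results concern a fixed number of iterations and a fixed prior. Here the signal has vanishing density, depth and width grow polynomially, and each vertex uses its own weights.

**Query and communication bounds.** Chen and Grossman [CG19] prove broadcast lower bounds for directed planted cliques of size $n^{1/4-\varepsilon}$. Rashtchian et al. [RWYZ21] prove that detecting a planted clique takes $\tilde\Omega(n/k^4)$ matrix–vector queries, and that finding a planted biclique takes $\tilde\Theta(n/k)$ when $k=o(\sqrt n)$. These models are incomparable with Definition 1.2, and the bounds do not locate a constant at $k\asymp\sqrt n$.

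**Low-degree polynomials.** Sohn and Wein [SW25] obtain the $1/e$ threshold for low-degree estimation of planted submatrices and dense subgraphs. The degree they rule out grows as the entrywise signal tends to zero, whereas in Planted Clique that signal is constant. For recent polynomial-time algorithms at the clique scale, see [KM26].

**Borrowed tools.** We use Lindeberg's replacement method and the Gaussian testing comparison from differential privacy [DRS22, ST22]. Our algorithms combine the recursion of [DM15] with successive withholding [HWX18] and iterated filtering [DGP14, Mar21]. A $\log^*n$ filtering scheme appears in [Mar21]. Truncated likelihood ratios for matrix–vector queries come from [SER18].

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\|u\|_P^2=u^\top Pu$ for $P\succeq0$. The number $\log^*n$ counts the logarithms needed to bring $n$ to at most 1. Constants $C,c>0$ may change between lines.

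We write $\mathbb E_R$ for expectation when the clique is $R$. For a real matrix $X$, we write $Q_XF$ for the expectation of a function $F$ of the transcript when $X$ replaces $A$.

Set $G_\mu(u)=1$ for $u>1$. The function $G_\mu$ is concave and nondecreasing, with $G_\mu(0)=0$. Hence $G_\mu(au)\le aG_\mu(u)$ for $a\ge1$. For $u\in[0,1]$ and $p>1$, Hölder's inequality gives
$$u\le G_\mu(u)\le u^{1-1/p}e^{(p-1)\mu^2/2}.\tag{1}$$

### 2.2 Probability tools

**Lemma 2.1 (Adaptive Gaussian shifts; see [ST22]).** *Let $\zeta_1,\dots,\zeta_N$ be independent standard Gaussians under $Q_0$. Let $\theta_s$ depend on $\zeta_1,\dots,\zeta_{s-1}$, with $\sum\theta_s^2\le\mu^2$ always. Put $M=\sum\theta_s\zeta_s$ and $dQ_1=e^{M-\sum\theta_s^2/2}\,dQ_0$. Then $Q_0e^{tM}\le e^{t^2\mu^2/2}$, and for $0\le F\le1$,*
$$Q_1F\le G_\mu(Q_0F),\qquad Q_1F\le e^{\mu^2/2}(Q_0F^2)^{1/2}.$$

*Proof.* Successive conditioning gives $Q_0e^{tM-t^2\sum\theta_s^2/2}=1$, which proves the first claim. Append one Gaussian with a coefficient that makes $\sum\theta_s^2=\mu^2$. This does not change $Q_0F$ or $Q_1F$. The same identity now shows that the extended sum has law $\mathcal N(0,\mu^2)$ under $Q_0$. Apply the Neyman–Pearson lemma and Cauchy–Schwarz. ∎

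We need a form of Lindeberg replacement with multiplicative error.

**Lemma 2.2.** *Fix a network of load at most $h$, a function $0\le F\le1$, a matrix $X$, and indices $i\ne j$. Let $1\le\Lambda\le1/h$, and define*
$$\psi(t)=Q_{X+tE}F+e^{-\Lambda},\qquad E=e_ie_j^\top+e_je_i^\top.$$
*If $g$ is a standard Gaussian and $s$ is a uniform sign, then*
$$\mathbb E\psi(g)=e^{O(h\Lambda)}\psi(0),\qquad\mathbb E\psi(g)=e^{O(h^2\Lambda^2)}\,\mathbb E\psi(s),$$
*with absolute implied constants.*

*Proof.* The density of $Q_{X+(t+u)E}$ with respect to $Q_{X+tE}$ is $e^{uM-u^2V/2}$, where
$$M=\sum_c\big(w_{ic}(j)\xi_{ic}+w_{jc}(i)\xi_{jc}\big),\qquad V=\sum_c\big(w_{ic}(j)^2+w_{jc}(i)^2\big)\le2h.$$
By Lemma 2.1, $M$ is sub-Gaussian with variance proxy $2h$. Differentiating at $u=0$ gives
$$|\psi^{(p)}(t)|\le C\,Q_{X+tE}\big[F(|M|+\sqrt h)^p\big],\qquad 1\le p\le4.$$
The event $|M|>\sqrt{8h\Lambda}$ has probability at most $2e^{-2\Lambda}$. By Cauchy–Schwarz, it contributes at most $Ch^{p/2}e^{-\Lambda}$. Therefore $|\psi^{(p)}|\le\kappa^p\psi$, with $\kappa=C\sqrt{h\Lambda}$.

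The case $p=1$ gives $e^{-\kappa|t|}\le\psi(t)/\psi(0)\le e^{\kappa|t|}$. Taylor's theorem now shows that $\mathbb E\psi(g)$ and $\mathbb E\psi(s)$ both equal
$$\psi(0)+\tfrac12\psi''(0)+O(\kappa^4)\psi(0).$$
Both are within a constant factor of $\psi(0)$, and the claims follow. ∎

## 3 General analysis of aggregation networks

Throughout this section,
$$h\le n^{-1/2}(\log n)^{-6},\qquad r_0=\lceil\log^2n\rceil,\qquad\eta=n^{-r_0}.$$
Let $W=W_i^{(d)}$ have as its columns the weights of vertex $i$ in the first $d$ layers. Define
$$P_i^{(d)}=W(I+W^\top W)^{-1}W^\top=I-(I+WW^\top)^{-1},\qquad\Gamma_d(R)=\max_i\|\mathbf 1_R\|^2_{P_i^{(d)}}.$$
These matrices lie between $0$ and $I$, increase with $d$, and are determined before layer $d$ is run. We have $\Gamma_0=0$. Since each row of $W$ has norm at most $\sqrt h$,
$$\|u\|_{P_i^{(d)}}\le\|W^\top u\|\le\sqrt h\,\|u\|_1.\tag{2}$$

### 3.1 Adding a few vertices to the clique

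**Lemma 3.1.** *Let $R,T$ be disjoint, with $|T|=r\le r_0$ and $|R|=k-r$. Let $\tau\le2\log n$. Suppose $F$ depends on the seed and the first $d$ layers of outputs, and $0\le F\le\mathbb 1\{\Gamma_d(R)\le\tau\}$. Then, with $\mu=\sqrt{r\tau}+C/\log n$ and $n$ large,*
$$\mathbb E_{R\cup T}F\le(1+o(1))\,G_\mu(\mathbb E_RF+\eta),\tag{3}$$
$$\mathbb E_{R\cup T}F\le3e^{\mu^2/2}(\mathbb E_RF^2+\eta)^{1/2}.\tag{4}$$
*The estimates are uniform over networks and over $R,T,d,\tau,F$.*

*Proof.* Discard the layers after $d$. Set all weights to zero from the first layer at which $\Gamma(R)$ would exceed $\tau$. This changes neither the expectation of $F$ nor that of $F^2$, since $F$ vanishes whenever the modification occurs. We may therefore assume that $\Gamma_d(R)\le\tau$ always. We drop the superscript $d$.

*Step 1: Gaussian replacement.* Take independent standard Gaussians $g_{ij}$ for $i\in T$ and $j\notin T$. Form $X^0$ from the matrix with clique $R$ by placing $g_{ij}$ at positions $(i,j)$ and $(j,i)$. Form $X^1$ from the matrix with clique $R\cup T$ by placing $g_{ij}+\mathbb 1\{j\in R\}$ there.

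Each construction replaces at most $rn$ signs by Gaussians, and adds Gaussians to at most $rk$ constant entries. Apply Lemma 2.2 to one pair at a time, conditionally on all other entries, with $\Lambda=r_0\log n$. The expectations of $F+\eta$ and $F^2+\eta$ change by a factor
$$\exp\big(O(rnh^2\Lambda^2+rkh\Lambda)\big)=1+O(1/\log n).\tag{5}$$

*Step 2: Reduction to a shift.* Use the same random signs in both constructions. Then
$$X^1-X^0=\mathbf 1_T\mathbf 1_R^\top+\Delta,$$
where $\Delta$ has at most $k$ nonzero rows, each of $\ell_1$ norm at most $2r$. Condition on the signs and the seed.

If the weights were fixed, the outputs under $X^0$ would have the form $Lz+b$, with $z=(g,\xi)$ standard Gaussian. Under $X^1$, they would be shifted by the vector $a$ with blocks $a_l=W_l^\top(X^1-X^0)_l$.

Order the outputs consistently with the layers. Given the input matrix, the density of any prefix $y$ is a product of Gaussian densities, with weights evaluated along $y$. Integrating over $g$ shows that its density is the fixed-weight Gaussian density for those same weights. Thus the conditional laws of successive outputs are given by the fixed-weight formulas.

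The standardized innovations therefore fit Lemma 2.1. The vector $\theta$ is obtained by applying the inverse Cholesky factor of $LL^\top$ to $a$, so
$$\sum_s\theta_s^2=a^\top(LL^\top)^{-1}a=\min\{\|z\|^2:Lz=a\}.$$

*Step 3: Size of the shift.* We bound this minimum on every path. For $i\in T$, put
$$\omega_i=(I+W_i^\top W_i)^{-1}W_i^\top\mathbf 1_R,\qquad\nu_i=W_i\omega_i.$$
Then
$$W_i^\top\mathbf 1_R=W_i^\top\nu_i+\omega_i,\qquad\|\nu_i\|^2+\|\omega_i\|^2=\|\mathbf 1_R\|_{P_i}^2\le\tau.$$
Set $\nu_l=0$ and $\omega_l=0$ for $l\notin T$. Write the matrix with rows $\nu_l$ as $N_{\rm in}+N_{\rm out}$, separating the columns in $T$ from the others.

Choose the coordinates of $z$ to be
$$g_{ij}=\nu_i(j),\qquad\xi_l=\omega_l+W_l^\top(\Delta+N_{\rm in}-N_{\rm out}^\top)_l.$$
The $g$ coordinates add $N_{\rm out}+N_{\rm out}^\top$ to the input matrix, so $Lz=a$. Each row of $N_{\rm in}-N_{\rm out}^\top$ is supported on $T$. The squared $\ell_1$ norms of these rows therefore sum to at most $r\sum_i\|\nu_i\|^2\le r^2\tau$. By (2),
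$$\|z\|\le\sqrt{r\tau}+r\sqrt h\,(2\sqrt k+\sqrt\tau)\le\mu.$$

Both inequalities of Lemma 2.1 now hold conditionally for $X^0$ and $X^1$. By concavity, they also hold unconditionally. Combining them with (5) and the properties of $G_\mu$ proves (3) and (4). ∎

### 3.2 Growth of alignment in one layer

**Proposition 3.2.** *Fix $\varepsilon>0$. There is $c>0$ such that, for large $n$, every $d\ge1$ and every $0\le\tau\le\log n$,*
$$\mathbb P\big(\Gamma_{d-1}(S)\le\tau,\ \Gamma_d(S)>(1+\varepsilon)\beta^2e^\tau\big)\le e^{-c\log^2n}.$$

*Proof.* Fix a vertex $l$. Put $P=P_l^{(d)}$, $r=r_0$ and $t=\sqrt{1+\varepsilon}\,\beta e^{\tau/2}$. We bound the probability of
$$B=\{\Gamma_{d-1}(S)\le\tau,\ \|\mathbf 1_S\|_P>t\}.$$

For any set $R$, define $u(R)=P\mathbf 1_R/\|\mathbf 1_R\|_P$, with $u(R)=0$ if the denominator vanishes. Since $P^2\preceq P$ and $P_{jj}\le h$,
$$\|u(R)\|\le1,\qquad|u_j(R)|\le\sqrt h,\qquad\langle u(R),\mathbf 1_R\rangle=\|\mathbf 1_R\|_P.$$
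Let $T$ range over ordered $r$-tuples of distinct elements of $S$. Summing over one coordinate at a time gives, on $B$,
$$\sum_T\prod_{j\in T}|u_j(S)|\ge(t-r\sqrt h)^r.\tag{6}$$

We next replace $S$ by $R=S\setminus T$ in each summand. By (2), $\|\mathbf 1_T\|_P\le r\sqrt h$. Hence, on $B$,
$$|u_j(S)-u_j(R)|\le\|e_j\|_P\,\frac{2\|\mathbf 1_T\|_P}{\|\mathbf 1_S\|_P}\le\frac{2rh}{\beta}=:\gamma.$$
On $B$ we also have $\Gamma_{d-1}(R)\le\tau^+:=(\sqrt\tau+r\sqrt h)^2$. The summand in (6) is therefore at most
$$F_{R,T}=\mathbb 1\{\Gamma_{d-1}(R)\le\tau^+\}\prod_{j\in T}\big(|u_j(R)|+\gamma\big).$$
This function lies in $[0,1]$ and depends only on the seed and the first $d-1$ layers. For fixed $R$, summing over all tuples outside $R$ gives the pointwise bound
$$\sum_TF_{R,T}^2\le(1+\gamma\sqrt n)^{2r}.\tag{7}$$

Choosing $S$ and then a uniform tuple in $S$ is equivalent to choosing a uniform $(k-r)$-set $R$ and then a uniform tuple outside $R$. There are at most $k^r$ tuples in $S$, and at least $(n-k)^r$ outside $R$. Thus (6), (4), Jensen's inequality and (7) yield
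$$(t-r\sqrt h)^r\,\mathbb P(B)\le3k^re^{\mu^2/2}\left(\frac{(1+\gamma\sqrt n)^{2r}}{(n-k)^r}+\eta\right)^{1/2},$$
where $\mu=\sqrt{r\tau^+}+C/\log n$.

We have $\gamma\sqrt n=o(1)$, $\eta=n^{-r}$ and $\mu^2=r\tau+o(r)$, uniformly in $\tau$. The right side is therefore $((1+o(1))\beta e^{\tau/2})^r$, and
$$\mathbb P(B)\le\left(\frac{1+o(1)}{\sqrt{1+\varepsilon}}\right)^r.$$
A union bound over $l$ completes the proof. ∎

### 3.3 Limits on recall: Proof of Theorem 1.4

We first find, in each case, a number $\tau'$ such that $\sqrt\tau-\sqrt{\tau'}$ is bounded below by a positive constant and
$$\mathbb P(\Gamma_D(S)>\tau')\le n^{-\omega(1)}.\tag{8}$$

*Case 1.* Choose $\tau'\in(\tau_*,\min\{\tau,1\})$. Since $te^{-t}$ is increasing on $[0,1]$, we have $(1+\varepsilon)\beta^2e^{\tau'}\le\tau'$ for small $\varepsilon$. Apply Proposition 3.2 to each layer and take a union bound.

*Case 2.* Put $t_0=0$ and $t_{d+1}=(1+\varepsilon)\beta^2e^{t_d}$. Proposition 3.2 gives (8) with $\tau'=t_D$. For small $\varepsilon$, this is less than $\tau$.

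*Case 3.* Use the same recursion with $\varepsilon=1$. Choose $b\ge1$ with $e^b\ge4\beta^2$. Then $t_{d+1}+b\le e^{t_d+b}$. Hence $t_D\le\frac12\log\log n$ when $D\le\log^*n-C(\beta)$, and we take $\tau'=t_D$.

Now write $S=R\cup\{j\}$, where $R$ is a uniform $(k-1)$-set and $j$ is uniform outside it. The recall equals $\mathbb P(j\in\hat S)$. Put
$$F_j=\mathbb 1\{j\in\hat S,\ \Gamma_D(R)\le(\sqrt{\tau'}+\sqrt h)^2\}.$$
By (2) and (8), the recall is at most $n^{-\omega(1)}$ plus the average of $\mathbb E_{R\cup\{j\}}F_j$. Since $\sum_jF_j\le m$, inequality (3) and concavity bound it by
$$(1+o(1))\,G_{\sqrt\tau}\Big(\frac m{n-k}+\eta\Big)+n^{-\omega(1)}=(1+o(1))\,G_{\sqrt\tau}(m/n).$$
The last assertion of the theorem follows from (1), taking $p$ to be an arbitrarily large constant. ∎

**Remark 3.3.** If $h=o(1/n)$, then (2) gives $\Gamma_D(S)\le k^2h=o(1)$. The conclusion of Theorem 1.4 then holds for every $\beta$ and every fixed $\tau>0$.

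## 4 Specific networks

### 4.1 Fixed depth: Proof of Theorem 1.5 (1)

Partition $[n]$ into $L>D$ classes of nearly equal size. With high probability, each contains $(1+o(1))k/L$ clique vertices, and we condition on such an $S$. Write $c(j)$ for the class of $j$, and $V_J$ for the union of the classes in $J\subset[L]$.

In layer $d$, use one channel for each $J$ of size $\ell_d=L-D+d-1$. A vertex $i\notin V_J$ computes
$$\theta_i^J=\frac1{\sqrt n}\sum_{j\in V_J}A_{ij}\,f_d\big(\theta_j^{J\setminus\{c(j)\}}\big)+\sigma\xi_i^J.$$
Here $f_1\equiv1$, and the other $f_d$ are bounded and continuous. After division by $\sigma$, this is a network of load $O(1/n)$.

We claim that, within each class outside $J$, the empirical law of $\theta_i^J$ converges in probability to $\mathcal N(0,s_d^2)$ off the clique and to $\mathcal N(a_d,s_d^2)$ on it. With $g$ a standard Gaussian, the parameters are
$$a_d=\frac{\beta\ell_d}{L}\,\mathbb Ef_d(a_{d-1}+s_{d-1}g),\qquad s_d^2=\sigma^2+\frac{\ell_d}{L}\,\mathbb Ef_d(s_{d-1}g)^2.$$
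Indeed, the coefficients in channel $J$ depend only on edges and noise inside $V_J$. Given these, the $\theta_i^J$ are independent over $i\notin V_J$. By induction, their conditional means and variances converge to the stated values. Each random summand is $O(n^{-1/2})$, so the central limit theorem and the law of large numbers prove the claim.

For $d\ge2$, take $f_d(z)=\min\{K,\exp(a_{d-1}z/s_{d-1}^2)\}$. As $K,L\to\infty$ and $\sigma\to0$, induction gives $a_d^2/s_d^2\to\tau_d$. Fix these constants accordingly, and output the $\lfloor\alpha n\rfloor$ vertices with the largest scores $\theta_i^{[L]\setminus\{c(i)\}}$. ∎

### 4.2 Exact recovery: Proof of Theorem 1.5 (2)

Choose $\kappa\in(0,1)$ with $\beta^2(1-\kappa)>1/e$. Fix disjoint sets $U_s$ with $|U_0|=\lfloor(1-\kappa)n\rfloor$ and $|U_s|=\lfloor\kappa2^{-s}n\rfloor$ for $1\le s\le\log^*n+1$. With high probability, each contains $(1+o(1))k|U_s|/n$ clique vertices. Condition on such an $S$.

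We construct sets $B_s\subset U_s$ that contain at least half of $S\cap U_s$ and have size at most $\varepsilon_s|U_s|$. The recursion diverges for the graph on $U_0$. Section 4.1 therefore gives $B_0$ at constant depth, for any fixed $\varepsilon_0>0$.

Given $B_s$, each $i\in U_{s+1}$ computes
$$(\varepsilon_s|U_s|)^{-1/2}\sum_{j\in B_s}A_{ij}+\xi_i.$$
These scores use fresh entries. They are conditionally independent and sub-Gaussian with variance proxy 2. The mean is zero off the clique. On the clique it is at least $4\sqrt{z_s}$, where $z_s=c2^{-s}/\varepsilon_s$ and $c=c(\beta,\kappa)>0$.

Let $B_{s+1}$ consist of the vertices with score above $2\sqrt{z_s}$. Each vertex is misclassified with probability at most $e^{-z_s}$. By Hoeffding's inequality, $B_{s+1}$ has the required properties, except with probability $n^{-\omega(1)}$, for
$$\varepsilon_{s+1}=\max\{3e^{-z_s},(\log n)^{-2}\}.$$

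Choose $\varepsilon_0$ small, so that $z_0$ is large. As long as the first term attains this maximum, induction gives $z_s\ge z_0+2s$ and $z_{s+1}/2\ge e^{z_s/2}$. Hence $\varepsilon_s=(\log n)^{-2}$ for some $s\le\log^*n$. At that point $z_s\gg\log n$, so $B_{s+1}=S\cap U_{s+1}$ with high probability.

In a final layer, every vertex puts weight $n^{-1/2}\log n$ on $B_{s+1}$. Clique vertices have signal of order $2^{-s}\log n$, while all fluctuations are $O(\sqrt{\log n})$. Thresholding recovers $S$. The total load is $O(2^{\log^*n}\log^2n/n)\le\log^3n/n$. ∎

### 4.3 Larger load: Proof of Theorem 1.5 (3)

Take $h=64(\log n)/k$ and use the weights $\sqrt h\,e_j$ for $j\in[n]$. This reveals every entry with Gaussian noise of variance $1/h$. Output the $k$-set with the largest observed sum over its pairs.

A competitor that omits $\ell\ge1$ clique vertices loses $N_\ell\ge\ell(k-1)/2$ clique pairs. The difference of the two sums has mean $N_\ell$ and sub-Gaussian variance proxy at most $4N_\ell/h$. The competitor therefore wins with probability at most $e^{-h\ell(k-1)/16}$. There are at most $n^{2\ell}$ such competitors, and the sum over $\ell$ tends to zero. ∎

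## 5 Exact queries: Proof of Theorem 1.6

Put $x=\mathbf 1_S$ and $\rho=\beta/\sqrt n$, and fix $\tau$ with $\beta^2e^\tau<\tau$. Our bounds are uniform over algorithms, so we may fix the seed. By Gram–Schmidt, we may take the queries $v_1,\dots,v_q$ to be orthonormal. Let $P_t$ project onto the span of the first $t$ queries.

**Claim 1: A generating function bound.** By symmetry of $Y$, the new information in answer $t$ is $(I-P_{t-1})Yv_t$. By orthogonal invariance of the GOE, its law given $x$ and the past is
$$\mathcal N\big(\langle x,v_t\rangle(I-P_{t-1})x,\ I-P_{t-1}+v_tv_t^\top\big)$$
(see [SER18]). Define a *censored* model by replacing this mean with zero whenever $\|P_tx\|^2>\tau$. We work in this model until the last paragraph of the proof.

We claim that, for each integer $p\ge2$ and each transcript-dependent $f\in\mathbb R_{\ge0}^n$ with $\|f\|_{p/(p-1)}\le K$,
$$\mathbb E\prod_{j\in S}(1+f_j)\le C_p\exp\big(K\rho\,n^{1/p}e^{\tau(p-1)/2}\big).\tag{9}$$

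Let $L_x$ be the censored likelihood ratio relative to $Y=Z$, and let $\mathbb E_0$ denote expectation under $Y=Z$. For two signals $x,x'$, put $b_t=x^\top P_tx'$. While neither is censored, the inner product of their step-$t$ means in the inverse covariance is
$$(b_t-b_{t-1})\Big(\langle x,x'\rangle-\frac{b_t+b_{t-1}}2\Big).$$
Up to the last such step $t$, these terms sum to $b_t\langle x,x'\rangle-b_t^2/2\le\tau\langle x,x'\rangle$. A product of likelihood ratios equals a mean-one exponential martingale times the exponential of these pairwise sums. Hence
$$\mathbb E_0\prod_{a=1}^pL_{x^a}\le\exp\Big(\tau\sum_{a<a'}\langle x^a,x^{a'}\rangle\Big).$$

Let $\varphi_T=\mathbb E_x[\mathbb 1\{T\subset S\}L_x]$. Averaging the last bound coordinate by coordinate gives
$$\mathbb E_0\varphi_T^p\le(1+C_p\rho^2)^n\big(\rho^pe^{\tau p(p-1)/2}\big)^{|T|}.\tag{10}$$
The first factor is bounded, since $n\rho^2=\beta^2$. The left side of (9) equals $\mathbb E_0\sum_T\varphi_T\prod_{j\in T}f_j$. By Hölder's inequality and (10), the sets of size $s$ contribute at most $C_p(K\rho n^{1/p}e^{\tau(p-1)/2})^s/s!$. Summing over $s$ proves (9).

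In particular, let $B$ be a transcript-dependent set with $|B|\le\ell n^{1/2-\delta/3}$, where $\ell\ge1$. Taking $f=n^{\delta/6}\mathbf 1_B$ and $p\ge6/\delta$ gives
$$\mathbb P(|S\cap B|\ge\ell)\le(Cn^{-\delta/6})^\ell.\tag{11}$$

**Claim 2: Control of large coordinates.** Let $V$ be the range of $P_q$. Set $r=\lceil n^{1/2-\delta/2}\rceil$ and $\theta_\ell=1/(\ell\log^2n)$. We claim that, with high probability, for every unit $v\in V$ and every $1\le\ell\le r$, fewer than $\ell$ vertices $j\in S$ have $|v_j|\ge\theta_\ell$.

We use the dual Sudakov inequality [PT86]. For a seminorm $|\cdot|_*$ on $V$ and a standard Gaussian $g\in V$, it states that the Euclidean unit ball has a $\theta$-net in $|\cdot|_*$ of size at most $\exp(C(\mathbb E|g|_*)^2/\theta^2)$.

Fix $\ell$, and put
$$H=\{j:(P_q)_{jj}>\ell\theta_\ell^2/\log n\},\qquad|v|_*=\max_{j\notin H}|v_j|.$$
Then $|H|\le q\ell\log^5n$ and $\mathbb E|g|_*\le2\theta_\ell\sqrt\ell$. There is thus a $\theta_\ell/2$-net with at most $e^{C\ell}$ points.

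For each net point $u$, let $B_u=H\cup\{j:|u_j|\ge\theta_\ell/2\}$. Its size is at most
$$q\ell\log^5n+4\ell^2\log^4n\le\ell n^{1/2-\delta/3}.$$
For every unit $v\in V$, the set $\{j:|v_j|\ge\theta_\ell\}$ lies in some $B_u$. Apply (11), and sum over $u$ and $\ell$.

**Claim 3: Censoring is unlikely.** Fix $\varepsilon\in(0,1)$, and take a Euclidean $\varepsilon$-net of the unit sphere of $V$ with at most $(3/\varepsilon)^q$ points. For each net point $v$, apply (9) with $p=2$ and $f_j=r|v_j|$. Since $r\gg q$, Markov's inequality and a union bound show that, with high probability, all net points satisfy
$$\sum_{j\in S}\log(1+r|v_j|)\le r(\beta e^{\tau/2}+\varepsilon).$$
By Claim 2, the $r$ largest values of $|v_j|$ on $S$ sum to $O(1/\log n)$. The others satisfy $r|v_j|\le(\log n)^{-2}$. It follows that $\langle x,v\rangle\le\beta e^{\tau/2}+\varepsilon+o(1)$. For small $\varepsilon$, we conclude that
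$$\|P_qx\|\le\frac{\beta e^{\tau/2}+\varepsilon+o(1)}{1-\varepsilon}<\sqrt\tau.$$

The true and censored models can be coupled to agree until censoring occurs. Their joint laws of signal and transcript are therefore at total variation distance $o(1)$. The second moment bound (10), with $T=\varnothing$ and $p=2$, gives contiguity. Inequality (11) with $\ell=1$ gives the assertion about the output set. ∎

## 6 Generalizations and future directions

The critical case $\beta=1/\sqrt e$ remains open for networks of large depth. It would also be interesting to extend the detection bound of Theorem 1.6 to aggregation networks on the graph.

A broader question is whether the same threshold holds when each vertex may publish $n^{o(1)}$ bits that are arbitrary functions of its neighborhood. Such messages can be highly sensitive to single edges, so Lemma 2.2 does not apply to them.

## References

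- [AKS98] N. Alon, M. Krivelevich, B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.
- [CG19] L. Chen, O. Grossman. Broadcast congested clique: Planted cliques and pseudorandom generators. *PODC*, 2019.
- [CMW20] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- [DGP14] Y. Dekel, O. Gurel-Gurevich, Y. Peres. Finding hidden cliques in linear time with high probability. *Combinatorics, Probability and Computing*, 2014.
- [DM15] Y. Deshpande, A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Foundations of Computational Mathematics*, 2015.
- [DRS22] J. Dong, A. Roth, W. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 2022.
- [GSR+17] J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, G. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.
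- [HWX18] B. Hajek, Y. Wu, J. Xu. Submatrix localization via message passing. *JMLR*, 2018.
- [Jer92] M. Jerrum. Large cliques elude the Metropolis process. *Random Structures & Algorithms*, 1992.
- [KM26] D. Kunisky, S. Mao. Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques. arXiv:2609.24780, 2026.
- [Mar21] J. Mardia. Is the space complexity of planted clique recovery the same as that of detection? *ITCS*, 2021.
- [MW22] A. Montanari, Y. Wu. Statistically optimal first order algorithms: A proof via orthogonalization. arXiv:2201.05101, 2022.
- [PT86] A. Pajor, N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the AMS*, 1986.
- [RWYZ21] C. Rashtchian, D. Woodruff, P. Ye, H. Zhu. Average-case communication complexity of statistical problems. *COLT*, 2021.
- [SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
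- [ST22] A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. Preprint, 2022.
- [SW25] Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.
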